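\documentclass[preprint,10pt]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\begin{frontmatter}

\title{Sharp thresholds for the semicircle law for matrices grown from one diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider symmetric $n\times n$ sign matrices in which each diagonal arises from the previous one by a fixed additive cellular automaton modulo $2$ with at least two inputs. How random must the main diagonal be for the semicircle law to hold? If its signs are independent and negative with probability $n^{-\gamma}$, there is a sharp threshold for $\gamma$, given by a growth exponent of the automaton. For Pascal's rule the threshold is $1/2$, the limit in the critical window is a semicircle law whose variance follows the Gaussian distribution function, and outliers appear at a second threshold $0.110\ldots$, where the binary entropy equals $1/2$. For all our rules, a main diagonal that is a non-constant function of a finite irreducible aperiodic stationary Markov chain gives the semicircle law without outliers.
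\end{abstract}

\end{frontmatter}

\section{Introduction}

By Wigner's theorem \cite{Wigner}, the empirical spectral distribution (ESD) of a suitably scaled symmetric matrix with independent entries approaches the semicircle law. One way to test the limits of this theorem is to regard each diagonal as a stochastic process. Constant diagonals give Toeplitz matrices and a different limit \cite{BDJ}. Independent diagonals with quickly decaying correlations are treated in \cite{FL13}, and equicorrelated ones in \cite{FL12}. L\"owe \cite{Loewe} takes independent ergodic processes and relates the semicircle law to the decay of their correlations. Dependence between diagonals is allowed in \cite{HKW,LS,EKS}, under decay conditions on higher correlations, and in \cite{BMP,BDM}, for functions of an i.i.d.\ field. Semicircle laws with few random inputs are known for constructions based on shift registers \cite{SXT}, the skew-shift \cite{ALY,CL} and random permutations \cite{BT}.

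Once the diagonals are ergodic processes, as in \cite{Loewe}, their independence has a natural opposite: each diagonal may be a factor of the previous one. The simplest instance is Pascal's rule for signs,
\[
a(p,q+1)=a(p,q)\,a(p+1,q+1),
\]
which also defines Steinhaus graphs \cite{Molluzzo} and Ledrappier's system \cite{Ledrappier}. The main diagonal then determines the whole matrix. Three entries at arbitrarily large mutual distances can have product $1$, so higher correlations do not decay.

In this note we ask how much randomness the main diagonal needs in order to produce the semicircle law. For Pascal's rule, flipping about $n^{1/2+\delta}$ of its signs at random suffices, whatever they were before. Starting from the all-plus diagonal, $n^{1/2-\delta}$ flips do not suffice, and about $n^{0.89}$ are needed to remove the outliers. We find the first of these exponents for general additive rules modulo $2$, and we also treat main diagonals generated by Markov chains. We are not aware of earlier work on this question.

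The closest results come from ergodic theory. Additive automata drive many initial laws towards fair coin tossing, in the Ces\`aro sense and on a fixed window \cite{Miyamoto,Lind,FMMN,PY02,PY06}. From Pivato and Yassawi \cite{PY02} we take the idea of playing the decay of Fourier coefficients against the growth of characters under the automaton. The spectrum requires more, namely superpolynomially small bounds for characters spread over the entire matrix, and the thresholds require the exact growth rate. It is also known that relations among a fixed number of cells are rare \cite{Masser,ABB}, a fact used for central limit theorems in \cite{CC}. We prove the version we need, in which the number of cells grows with $n$.

Section 2 describes the model and states three theorems. They are proved in Sections 3 to 5 by the method of moments. We close with an example showing that ergodicity and decay of correlations of the main diagonal are not enough.

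\section{Main Results}

Let $\mu$ be the semicircle law, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. Let $\mu^{(\sigma^2)}$ be its dilation with variance $\sigma^2$, so that $\mu^{(0)}=\delta_0$.

Fix a finite set $J\subset\mathbb N_0$ with $0\in J$ and $d:=\max J\ge1$. Given random signs $(\xi_p)_{p\in\Z}$, put
\[
a(p,p)=\xi_p,\qquad a(p,q+1)=\prod_{j\in J}a(p+j,q+j)\quad (p\le q).
\]
Pascal's rule is the case $J=\{0,1\}$. If $\xi$ is stationary and ergodic, then so is every diagonal. Define
\[
\X_n(p,q)=\X_n(q,p)=\frac1{\sqrt n}\,a(p,q),\qquad 1\le p\le q\le n .
\]
Its eigenvalues are $\lambda_1^{(n)}\le\dots\le\lambda_n^{(n)}$, and its ESD is $\mu_n=\frac1n\sum_i\delta_{\lambda_i^{(n)}}$.

Let $\varphi=\sum_{j\in J}x^j\in\F_2[x]$, and let $\wt(P)$ be the number of non-zero coefficients of $P\in\F_2[x]$. Since $\wt(PQ)\le\wt(P)\wt(Q)$ and $\wt(P^2)=\wt(P)$, the numbers
\[
\kappa_B=2^{-B}\sum_{0\le b<2^B}\log_2\wt(\varphi^b)
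\]
are subadditive in $B$. Hence
\[
\kappa:=\lim_{B\to\infty}\kappa_B/B=\inf_B\kappa_B/B
\]
exists. Exponents of this kind are studied in \cite{FSB}. Clearly $\kappa\le1$, and we will see that $\kappa>0$. Write $s(m)$ for the number of ones in the binary expansion of $m$. For Pascal's rule $\wt(\varphi^b)=2^{s(b)}$, so $\kappa=1/2$.

In the first two theorems the main diagonal is
\begin{equation}\label{noise}
\xi_p=\eta_p\varepsilon_p,\qquad (\varepsilon_p)\text{ i.i.d.\ signs},\qquad \P(\varepsilon_p=-1)=\rho_n\in(0,\tfrac12].
\end{equation}
Here $\eta$ is any sequence of signs independent of $\varepsilon$. It may be deterministic and may depend on $n$.

\begin{theorem}\label{general}
Assume \eqref{noise} with $\rho_n=n^{-\gamma+o(1)}$.
\begin{enumerate}
\item[(i)] If $\gamma<\kappa$, then $\mu_n\Rightarrow\mu$ in probability, for every $\eta$.
\item[(ii)] If $\gamma>\kappa$ and $\eta\equiv1$, then $\mu_n\Rightarrow\delta_0$ in probability.
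\end{enumerate}
\end{theorem}

For Pascal's rule we can describe the transition and the extreme eigenvalues. Let $\Phi$ be the standard normal distribution function and $H(\gamma)=-\gamma\log_2\gamma-(1-\gamma)\log_2(1-\gamma)$. Let $\gamma_*=0.110\ldots$ be the solution of $H(\gamma_*)=1/2$ in $(0,1/2)$.

\begin{theorem}\label{pascal}
Let $J=\{0,1\}$ and assume \eqref{noise}. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\eta\equiv1$ and
\[
\frac{2\log_2(\rho_n\sqrt n)}{\sqrt{\log_2n}}\to t\in[-\infty,\infty],
\]
then $\mu_n\Rightarrow\mu^{(\Phi(t))}$.
\item[(ii)] If $\rho_n=n^{-\gamma+o(1)}$ with $0\le\gamma<\gamma_*$, then $\lambda_1^{(n)}\to-2$ and $\lambda_n^{(n)}\to2$, for every $\eta$.
\item[(iii)] If $\rho_n=n^{-\gamma+o(1)}$ with $\gamma_*<\gamma<1/2$ and $\eta\equiv1$, then
\[
\frac{\log\lambda_n^{(n)}}{\log n}\to H(\gamma)-\frac12>0 .
\]
\end{enumerate}
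\end{theorem}

The last theorem concerns a fixed ergodic process without added noise. The process need not be centered, and its entropy may be arbitrarily small.

\begin{theorem}\label{markov}
Let $(V_p)_{p\in\Z}$ be a stationary irreducible aperiodic Markov chain on a finite set. Let $\xi_p=f(V_p)$ for a non-constant function $f$ with values $\pm1$. Then for every $J$ as above, almost surely, $\mu_n\Rightarrow\mu$, $\lambda_1^{(n)}\to-2$ and $\lambda_n^{(n)}\to2$.
\end{theorem}

\section{Proof of Theorem \ref{general}}

The first four lemmas serve all three theorems. Throughout, $n$ is large, $L=\log_2n$, and constants may depend on $J$. We will use the following consequence of the Hoffman--Wielandt inequality and of interlacing.
\begin{enumerate}
\item[(P)] The limit points of the ESD do not change if we add a symmetric matrix of rank $o(n)$, or a symmetric matrix with $o(n^2)$ non-zero entries of size $O(n^{-1/2})$.
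\end{enumerate}

For $P=\sum c_ix^i\in\F_2[x]$ let $\chi(P)=\prod_{i:c_i=1}\xi_i$. Then $\chi(P+Q)=\chi(P)\chi(Q)$, and induction on $r$ gives
\[
a(p,p+r)=\chi(z(p,r)),\qquad z(p,r):=x^p\varphi^r\qquad(p,r\ge0).
\]
Every product of entries is therefore of the form $\chi(P)$. It equals $1$ if $P=0$, while under \eqref{noise}
\begin{equation}\label{fourier}
|\E\chi(P)|\le(1-2\rho_n)^{\wt(P)}\le e^{-2\rho_n\wt(P)}.
\end{equation}
We thus have two tasks: to count the products with $P=0$, and to bound $\wt(P)$ from below for the others. We start by locating the order of vanishing of a short sum.

\begin{lemma}\label{order}
Let $g,h\in\overline{\F}_2[y]$ have degree at most $d$, with $g(0)h(0)\ne0$. Suppose that
\[
P=\sum_{j=1}^ky^{m_j}g^{a_j}h^{b_j}\ne0,\qquad m_j,a_j,b_j\in\mathbb N_0,
\]
vanishes to order exactly $v$ at $y=0$. Then some $j$ satisfies $m_j\le v$ and $s(v-m_j)\le C_0\log_2k$, where $C_0$ depends only on $d$.
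\end{lemma}

\begin{proof}
Fix an integer $c$ with $2^c\ge2d$. Suppose that the binary digits of $a$ and $b$ vanish in all non-negative positions among $i-c,\dots,i$. Then $g^ah^b$ is the product of a polynomial of degree less than $2d\cdot2^{i-c}\le2^i$ and a polynomial in $y^{2^{i+1}}$. So it contains no power $y^m$ such that $m$ has digit $1$ in position $i$.

Take $2^N>v$, and let $A,A'$ be independent and uniform on $\{0,\dots,2^N-1\}$. The coefficient of $y^v$ in $g^Ah^{A'}P$ is never zero. Hence there is $j$ with $m:=v-m_j\ge0$ such that $y^m$ occurs in $g^{A+a_j}h^{A'+b_j}$ with probability at least $1/k$.

The lowest $N$ digits of $A+a_j$ and of $A'+b_j$ are independent fair bits. Among the ones of $m$ we can select at least $s(m)/(c+1)$ whose positions differ pairwise by more than $c$. By the first paragraph, each of them independently excludes $y^m$ with probability at least $4^{-c-1}$. Thus $1/k\le(1-4^{-c-1})^{s(m)/(c+1)}$, which is the assertion.
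\end{proof}

Fix a root $\zeta\in\overline{\F}_2$ of $\varphi$, of multiplicity $\nu$. Note that $\zeta\ne0$. Let $v_0$ and $v_\zeta$ denote the orders of vanishing at $0$ and $\zeta$. The lemma applies to sums of the $z(p,r)$ with $y=x$. It also applies with $y=x-\zeta$, because then $z(p,r)=y^{\nu r}(\zeta+y)^p(\varphi/y^\nu)^r$.

As a first application, write $\varphi^b$ as a sum of $\wt(\varphi^b)$ powers of $x$. The lemma gives $s(\nu b)\le C_0\log_2\wt(\varphi^b)$. Multiplication by the odd part of $\nu$ permutes the residues modulo $2^B$, so the average of $s(\nu b)$ over $b<2^B$ is at least $B/2$. This shows that $\kappa>0$.

Now put
\[
U=\{0\le u\le(d+2)n:\ s(u)\le5C_0\log_2L\},\qquad D=U-U .
\]
Both sets have at most $L^{O(\log L)}=n^{o(1)}$ elements. If $P\ne0$ has degree at most $(d+2)n$ and is a sum of at most $L^5$ terms $z(p_j,r_j)$, then Lemma \ref{order} yields
\begin{equation}\label{near}
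v_0(P)-p_j\in U\ \text{ for some }j,\qquad v_\zeta(P)-\nu r_{j'}\in U\ \text{ for some }j'.
\end{equation}

A \emph{site} is a pair $(p,r)$ with $1\le p\le p+r\le n$. A family of sites, with repetitions allowed, is \emph{null} if its polynomials $z(p,r)$ sum to zero. A minimal non-empty null family is a \emph{block}. Every null family can be partitioned into blocks. A block has at least two members. If it has exactly two, they are the same site, because $z(p,r)$ determines $p$ and $r$. The \emph{shape} of a block $(p_j,r_j)_{j\le m}$ is the sequence $(p_j-p_1,r_j-r_1)_{j\le m}$.

\begin{lemma}\label{shapes}
Blocks with $m\le L^3$ members have at most $\Delta^m$ different shapes, where $\Delta=(L^3\#D)^2=n^{o(1)}$.
\end{lemma}

\begin{proof}
Split a block into two non-empty parts. Their sums are the same non-zero polynomial. Applying \eqref{near} to both, we find members $j,j'$ in different parts with $p_j-p_{j'}\in D$. So the relation $p_j-p_{j'}\in D$ defines a connected graph on $\{1,\dots,m\}$. A spanning tree and the differences along its edges determine all $p_j-p_1$, and they can be chosen in at most $(m\#D)^m$ ways. The same argument applies to the numbers $\nu r_j$.
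\end{proof}

Consider a closed walk $w=(i_0,\dots,i_k=i_0)$ in $\{1,\dots,n\}$. Its $j$th step has the site $(\min(i_{j-1},i_j),|i_j-i_{j-1}|)$. Let $P_w$ be the sum of the corresponding $k$ polynomials, so that
\[
\tr\X_n^k=n^{-k/2}\sum_w\chi(P_w).
\]
We call $w$ null if $P_w=0$. Examples are the \emph{double trees}, which visit $k/2+1$ distinct vertices and use each of their edges twice.

We need the F\"uredi--Koml\'os estimate \cite{FK} in the form of \cite[Lemma 2.1.23]{AGZ}. Up to relabelling of the vertices, the number of closed walks with $k$ steps and $\ell$ vertices that use each of their edges and loops at least twice is at most
\begin{equation}\label{fk}
2^kk^{3e},\qquad e:=k-2(\ell-1)\ge0 .
\end{equation}
For $e=0$ these walks are the double trees, and their number is the Catalan number $C_{k/2}$.

\begin{lemma}\label{count}
Uniformly in $k\le L^3$, the number of null closed walks with $k$ steps that are not double trees is $o(2^kn^{k/2+1})$.
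\end{lemma}

\begin{proof}
Partition the steps of a null walk into blocks. Each step has a lower and an upper end, which we regard as times in $\Z/k\Z$. If $i_{j-1}=i_j$, we call the initial end the lower one. Whenever two steps lie in the same block, identify their lower ends and identify their upper ends. This generates an equivalence relation on the times, with $\ell$ classes, say.

The sequence of classes is a closed walk, which we call the pattern. All steps of a block use the same edge or loop of the pattern. So each of these is used at least twice, and \eqref{fk} bounds the number of patterns.

Call an edge of the pattern regular if it is not a loop and is used exactly twice. At most $e$ of the $\ell-1$ edges of a spanning tree are used more than twice. Hence at most $k-2(\ell-1-e)=3e$ steps do not lie on regular edges. These steps form a union of blocks. We list them block by block, mark where each block begins, and record whether each step goes up or down. There are at most $(5k)^{3e}$ such lists. By Lemma \ref{shapes}, there are at most $\Delta^{3e}$ choices for the shapes of the listed blocks.

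The two steps on a regular edge form a block, so they have the same site. The pattern tells us which of their ends are identified. Our data therefore determine $i_a-i_b$ for each generating identification of times $a,b$, and hence for all equivalent times. One value for each class then determines the walk. Since $\ell=k/2+1-e/2$, the number of walks with $e\ge1$ is at most
\[
2^kn^{k/2+1}\sum_{e\ge1}\Big(\frac{(5k^2\Delta)^3}{\sqrt n}\Big)^e=o(2^kn^{k/2+1}).
\]
If $e=0$, the pattern is a double tree and $a\mapsto i_a$ is constant on each class. The walk is then a double tree unless two classes receive the same value. This happens for at most $2^kk^2n^{k/2}$ walks.
\end{proof}

Some diagonals receive little randomness and must be treated separately. For $R=R_n\subseteq\{0,\dots,n-1\}$, let $\Y_n$ be obtained from $\X_n$ by setting the entries with $|p-q|\notin R$ to zero. Write $R^c=\{0,\dots,n-1\}\setminus R$. Estimating row sums gives
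\begin{equation}\label{rows}
\|\X_n-\Y_n\|\le2\,\#R^c/\sqrt n .
\end{equation}
Let $\beta_n(k)$ be the maximum of $|\E\chi(P)|$ over all non-zero sums $P$ of at most $k$ polynomials $z(p,r)$ belonging to sites with $r\in R$. If $R$ is empty, put $\beta_n(k)=0$.

\begin{lemma}\label{transfer}
The following statements hold for any law of $\xi$, which may depend on $n$.
\begin{enumerate}
\item[(a)] Suppose that $\beta_n(k)=O(n^{-A})$ for all fixed $k$ and $A$, and that $\#(R\cap[0,\alpha n])/n\to\sigma^2\alpha$ for all $\alpha\in[0,1]$. Then the ESD of $\Y_n$ converges weakly to $\mu^{(\sigma^2)}$ almost surely.
\item[(b)] Suppose that $\beta_n(k)\le n^{-k}$ for $k=2\lceil L^2\rceil$ and all large $n$. Then $\limsup\|\Y_n\|\le2$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Only walks whose step lengths lie in $R$ contribute to $\tr\Y_n^k$.

(a) Fix $k$. By monotonicity the assumed convergence is uniform in $\alpha$. So, uniformly in $p$, there are $\sigma^2n+o(n)$ indices $q$ with $|p-q|\in R$. Together with Lemma \ref{count}, this shows that the contribution of the null walks to $\frac1n\tr\Y_n^k$ tends to $\sigma^kC_{k/2}$ for even $k$ and to $0$ for odd $k$. This contribution is deterministic, and its limit is the $k$th moment of $\mu^{(\sigma^2)}$.

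The remainder $G_n=n^{-1-k/2}\sum_{w:P_w\ne0}\chi(P_w)$ satisfies
\[
\E G_n^4\le n^{-2k-4}\big(N_4+n^{4k}\beta_n(4k)\big),
\]
where $N_4$ counts the quadruples of non-null walks whose polynomials sum to zero.

Partition the $4k$ steps of such a quadruple into blocks. There are at most $2k$ blocks, and $n^{o(1)}$ choices for the partition and the shapes. No walk is null, so each shares a block with another one. The walks thus fall into at most two groups connected by shared blocks.

Choose a starting vertex for one walk in each group and follow that walk. Start each further walk at a step whose block has already been met. The site of that step is known, and it has at most two orientations. A step in a new block leaves at most $n$ choices for the next vertex, while a step in a known block leaves at most one. Therefore $N_4\le n^{2k+2+o(1)}$ and $\E G_n^4\le n^{-2+o(1)}$. By the Borel--Cantelli lemma $G_n\to0$ almost surely, and (a) follows.

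(b) Lemma \ref{count} gives $\E\tr\Y_n^k\le2n2^k+n^{k/2}\beta_n(k)\le3n2^k$. Hence $\P(\|\Y_n\|>2+\delta)\le3n(1+\delta/2)^{-k}$, which is summable in $n$ for every $\delta>0$.
\end{proof}

We turn to the second task, which decides the threshold. We show that a non-zero sum of boundedly many $z(p,r)$ with typical $r$ is almost as heavy as a single one.

Fix $M=2^B>d+1$. Every $P\in\F_2[x]$ has a unique expansion $P=\sum_{0\le i<M}x^iP_i^M$, and $\wt(P)=\sum_i\wt(P_i)$. We call the $P_i$ the \emph{slices} of $P$. This is the usual Frobenius splitting, used for instance in \cite{Derksen}. For $0\le b<M$, let $\omega(b)\in\{1,\dots,M\}$ be the least number of non-zero slices of $h\varphi^b$, over all $h\ne0$ of degree at most $2d+2$. Note that $\omega(0)=1$. Let $\Omega(r)$ be the product of $\omega(b)$ over the base $M$ digits $b$ of $r$.

\begin{lemma}\label{weight}
Let $K=(d+2)M$.
\begin{enumerate}
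\item[(a)] If $P=\sum_{j=1}^kh_jz(p_j,r_j)\ne0$, with $h_j\in\F_2[x]$ of degree at most $2d+2$, then
\[
\wt(P)\ge K^{1-k}\min_j\Omega(r_j).
\]
\item[(b)] For $b$ uniform on $\{0,\dots,M-1\}$ we have $\E\log_2\omega(b)\ge\kappa B-C$, with $C$ independent of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $\max_jr_j$, for all $k$ simultaneously. The case $\max_j r_j=0$ is trivial, and we may discard terms with $h_j=0$.

Write $p_j=c_j+Mp_j'$ and $r_j=b_j+Mr_j'$ with $0\le b_j,c_j<M$, and put $z_j=z(p_j',r_j')$. Then
\[
P_i=\sum_jh_{j,i}z_j,
\]
where the $h_{j,i}$ are the slices of $h_jx^{c_j}\varphi^{b_j}$. The latter polynomial has degree at most $(d+1)(M+1)<(d+2)M$, so $\deg h_{j,i}\le d+1$. Multiplication by $x^{c_j}$ does not change the number of non-zero slices. So for each $j$, at least $\omega(b_j)$ of the $h_{j,i}$ are non-zero. Choose $j_0$ to minimize $\Omega(r_j')$.

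Suppose first that there is no non-trivial relation $\sum_ju_jz_j=0$ with polynomials $u_j$ of degree at most $d+1$. Then $P_i\ne0$ whenever $h_{j_0,i}\ne0$. The induction hypothesis, applied to each such slice, gives
\[
\wt(P)\ge\omega(b_{j_0})K^{1-k}\Omega(r'_{j_0})=K^{1-k}\Omega(r_{j_0}).
\]

Otherwise $k\ge2$ and there is such a relation, say with $u_k\ne0$. Take any non-zero slice $P_i$. Then
\[
0\ne u_kP_i=\sum_{j<k}(u_kh_{j,i}+u_jh_{k,i})z_j
\]
has $k-1$ terms, with coefficients of degree at most $2d+2$. By the induction hypothesis,
\[
(d+2)\wt(P)\ge\wt(u_kP_i)\ge K^{2-k}\Omega(r'_{j_0})\ge K^{2-k}\Omega(r_{j_0})/M ,
\]
which again gives the claim.

(b) Fix an integer $c$ with $2^c>3d+2$. Let $m\ge c$ be minimal such that the binary digits of $b$ in positions $m-c,\dots,m-1$ vanish. It is dominated by the waiting time for $c$ consecutive zeros in a fair sequence, so $\E m$ is bounded uniformly in $B$.

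Write $b=b'+2^mb''$ with $b'<2^{m-c}$. For $h\ne0$ of degree at most $2d+2$ we have $\deg(h\varphi^{b'})<2^m$, and hence
\[
\wt(h\varphi^b)=\wt(h\varphi^{b'})\wt(\varphi^{b''})\ge\wt(\varphi^{b''})\ge2^{-m}\wt(\varphi^b).
\]
Each slice of $h\varphi^b$ has weight at most $d+2$, so $\omega(b)\ge2^{-m}\wt(\varphi^b)/(d+2)$. Take logarithms and use $\kappa_B\ge\kappa B$.
\end{proof}

We can now prove the theorem. Let $N=\lceil L/B\rceil$, so that $n\le M^N\le Mn$. The base $M$ digits of a uniform $r<M^N$ are independent and uniform.

For (i), take $\gamma<\gamma'<\kappa$. By Lemma \ref{weight}(b) we can fix $B$ with $\E\log_2\omega(b)>\gamma'B$. Let $R=\{r<n:\Omega(r)\ge n^{\gamma'}\}$. The law of large numbers gives $\#R^c=o(n)$. By \eqref{fourier} and Lemma \ref{weight}(a),
\[
\beta_n(k)\le\exp(-2\rho_nK^{1-k}n^{\gamma'}),
\]
which for fixed $k$ decays faster than every power of $n$. Lemma \ref{transfer}(a) with $\sigma=1$, together with (P), proves (i).

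For (ii), take $\kappa<\gamma'<\gamma$ and fix $B$ with $\kappa_B<\gamma'B$. The weight of $\varphi^r$ is at most the product of $\wt(\varphi^b)$ over the digits $b$ of $r$. By the law of large numbers, $\wt(\varphi^r)\le(Mn)^{\gamma'}$ for all but $o(n)$ values $r<n$. For these,
\[
\P(a(p,p+r)=-1)\le\rho_n\wt(\varphi^r)\to0
\]
uniformly. So, in probability, $\X_n$ differs in $o(n^2)$ entries from the rank one matrix with all entries $n^{-1/2}$. Now (P) proves (ii). \qed

\section{Proof of Theorem \ref{pascal}}

Here $\varphi=1+x$ and $\zeta=\nu=1$. Lemma \ref{weight} is too coarse for the critical window, and its factor $K^{1-k}$ is too costly for the extreme eigenvalues. We use instead the inequality of Massey, Costello and Justesen \cite{MCJ},
\begin{equation}\label{mcj}
\wt(P)\ge2^{s(v_1(P))}\qquad(P\ne0).
\end{equation}
It also follows from the averaging in Lemma \ref{order}. Indeed, let $y=1+x$ and $v=v_1(P)$. The power $y^v$ always occurs in $(1+y)^AP$, whereas by Lucas' theorem it occurs in each $(1+y)^{A+p}$ with probability $2^{-s(v)}$.

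Put $\tau=\log_2(1/\rho_n)$ and
\[
R=\{r<n:\ s(r+u)\ge\tau+L^{1/4}\text{ for all }u\in U\}.
\]
Let $P\ne0$ be a sum of at most $L^5$ polynomials belonging to sites with $r\in R$. By \eqref{near}, $v_1(P)\in R+U$. So \eqref{mcj} gives $\rho_n\wt(P)\ge2^{L^{1/4}}$, and \eqref{fourier} yields
\[
\beta_n(k)\le\exp(-2^{L^{1/4}})\qquad(k\le L^5).
\]
Thus both conditions on $\beta_n$ in Lemma \ref{transfer} hold.

We begin with (i). For fixed $\alpha\in[0,1]$, uniformly in $y\in\mathbb R$,
\begin{equation}\label{clt}
\frac1n\#\Big\{0\le r<\alpha n:\ s(r)\le\frac L2+\frac y2\sqrt L\Big\}\to\alpha\Phi(y).
\end{equation}
To see this, cut $[0,\alpha n)$ into dyadic intervals of length $2^{\lfloor L\rfloor-m}$ and a remainder of length at most $2^{-m}n$. On each interval $s$ is a binomial variable plus a constant of size at most $m+1$. Apply the central limit theorem and then let $m\to\infty$.

Next, suppose that $r$ has no run of more than $m$ consecutive binary ones. The number of carries in the addition $r+u$ equals $s(r)+s(u)-s(r+u)$. A carry either leaves a position where $u$ has a one, or has been passed on from such a position through consecutive ones of $r$. So there are at most $(m+1)s(u)$ carries, and
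\[
s(r+u)\ge s(r)-m\,s(u).
\]
With $m=\lceil2\log_2L\rceil$ this applies to all but $o(n)$ values $r<n$, and $m\,s(u)=O(\log^2L)$ for $u\in U$. Hence $R$ contains all but $o(n)$ of the $r<n$ with $s(r)\ge\tau+2L^{1/4}$. Conversely, $s(r)\ge\tau$ on $R$, because $0\in U$. Since $(L-2\tau)/\sqrt L\to t$, it follows from \eqref{clt} that
\[
\#(R\cap[0,\alpha n])/n\to\alpha\Phi(t).
\]
By Lemma \ref{transfer}(a), the ESD of $\Y_n$ tends to $\mu^{(\Phi(t))}$.

It remains to discard the other diagonals. Let $F=\{r<n:s(r)\le\tau-L^{1/4}\}$. This set is disjoint from $R$, and $R\cup F$ misses only $o(n)$ values. For $r\in F$ we have $\P(a(p,p+r)=-1)\le2^{-L^{1/4}}$. So, in probability, $\X_n-\Y_n$ differs in $o(n^2)$ entries from the deterministic matrix
\[
\T(p,q)=n^{-1/2}\mathbf 1_F(|p-q|).
\]
Divide $\{1,\dots,n\}$ into consecutive intervals of length $\lceil L\rceil$, the last possibly shorter, and let $p^*$ be the first point of the interval containing $p$. The symmetric matrix $(\T(p^*,q^*))_{p,q}$ has rank $o(n)$. With $m$ as above, it can differ from $\T$ at $(p,q)$ only in two cases: if $|p-q|$ is within $\lceil L\rceil$ of a multiple of $2^m$, or if $s(|p-q|)$ is within $m$ of $\tau-L^{1/4}$. By $2^m\ge L^2$ and \eqref{clt}, each case concerns $o(n)$ diagonals. Now (P) proves (i).

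For (ii) and (iii), note that $\tau=(\gamma+o(1))L$ with $\gamma<1/2$. Every $r\in R^c$ has the form $v-u$ with $u\in U$, $0\le v\le4n$ and $s(v)<\tau+L^{1/4}$. The entropy bound for sums of binomial coefficients gives
\begin{equation}\label{bad}
\#R^c\le n^{H(\gamma)+o(1)}.
\end{equation}
By \eqref{rows} and Lemma \ref{transfer}(b), with probability tending to one,
\[
\|\X_n\|\le2+o(1)+n^{H(\gamma)-1/2+o(1)}.
\]
Together with Theorem \ref{general}(i), this proves (ii). It also proves the upper bound in (iii).

For the lower bound in (iii), let $S_r=\sum_{p=1}^{n-r}a(p,p+r)$ and $S=\sum_{r\in R^c}c_rS_r$, where $c_0=1$ and $c_r=2$ for $r\ge1$. Testing with the constant unit vector gives
\begin{equation}\label{test}
\lambda_n^{(n)}\ge n^{-3/2}S-\|\Y_n\|.
\end{equation}
Put $\theta=1-2\rho_n$ and $W=2^{s(r)}$. Then $\E S_r=(n-r)\theta^W\ge0$. There are $n^{H(\gamma)+o(1)}$ values $r\le n/2$ with $s(r)\le\tau$. They lie in $R^c$ and satisfy $\theta^W\ge\theta^{1/\rho_n}\to e^{-2}$. Hence $\E S\ge n^{1+H(\gamma)-o(1)}$.

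If the supports of $z(p,r)$ and $z(p',r)$ have $j$ common elements, the two entries have covariance $\theta^{2W-2j}-\theta^{2W}$. As a function of $j\in[0,W]$ this is convex, vanishes at $0$ and is at most $1$ at $W$. It is therefore at most $j/W$. For fixed $p$, the overlaps sum over $p'$ to at most $W^2$. Consequently
\[
\operatorname{Var}(S_r)\le n\,2^{s(r)}.
\]
We use this bound when $s(r)\le0.9L$. There are at most $n^{H(0.1)+o(1)}\le\sqrt n$ other values of $r$, and for these we use $|S_r|\le n$. By Minkowski's inequality and \eqref{bad},
\[
\sqrt{\operatorname{Var}(S)}\le n^{H(\gamma)+0.95+o(1)}+2n^{3/2}=o(\E S),
\]
since $H(\gamma)>1/2$. Chebyshev's inequality and \eqref{test} complete the proof. \qed

\section{Proof of Theorem \ref{markov}}

A bound like \eqref{fourier} can fail here. For instance, if $\xi_p=\varepsilon_p\varepsilon_{p+1}$ with biased independent signs $\varepsilon_p$, then $\E[\xi_1\cdots\xi_m]$ does not tend to $0$. The following substitute suffices.

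\begin{lemma}\label{chain}
Under the assumptions of Theorem \ref{markov}, there are $c>0$ and a non-zero $g\in\F_2[x]$ such that $|\E\chi(P)|\le e^{-c\wt(gP)}$ for all $P\in\F_2[x]$.
\end{lemma}

\begin{proof}
Choose $m$ such that all $m$-step transition probabilities are positive, and fix a state $o$. There are two possible paths of $2m$ steps from $o$ to $o$ on which $f$ takes different values at time $m$. Let $G$ be the set of times at which their $f$-values differ, and put $g=\sum_{j\in G}x^{2m-j}$. Exchanging the two paths on $[i,i+2m]$ changes the sign of $\chi(P)$ exactly when $x^{i+2m}$ occurs in $gP$.

Select at least $\wt(gP)/(4m)$ such indices $i$, at mutual distances at least $4m$. Condition on the chain outside the open intervals $(i-m,i+3m)$. By the Markov property, the contents of these intervals are then independent.

Whatever its boundary states, each interval has two possible fillings that agree outside $[i,i+2m]$ and follow our two paths inside. Each filling has conditional probability at least $\pi^{4m}$, where $\pi$ is the smallest positive transition probability. So the factor of $\chi(P)$ belonging to the interval has conditional mean of modulus at most $1-2\pi^{4m}$. Multiplying these bounds proves the lemma.
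\end{proof}

Take $R=\{r<n:\nu r\notin D\}$. Then $\#R^c=n^{o(1)}$, so $\|\X_n-\Y_n\|\to0$ by \eqref{rows}.

Let $P\ne0$ be a sum of at most $L^3$ polynomials belonging to sites with $r\in R$. For large $n$, the non-zero polynomial $gP$ has degree at most $(d+2)n$ and is a sum of at most $L^5$ terms $z(p,r)$ with $r\in R$. By \eqref{near}, $v_\zeta(gP)-\nu r\in U$ for some $r\in R$.

If $\wt(gP)\le L^5$, then $gP$ is also a sum of at most $L^5$ terms $z(p,0)$, and \eqref{near} gives $v_\zeta(gP)\in U$. This would imply $\nu r\in D$, contrary to the choice of $R$. Hence $\wt(gP)>L^5$, and Lemma \ref{chain} shows that $\beta_n(k)\le e^{-cL^5}$ for $k\le L^3$.

Both parts of Lemma \ref{transfer} now apply, with $\sigma=1$. So, almost surely, $\mu_n\Rightarrow\mu$ and $\limsup\|\X_n\|\le2$. As $\mu$ has support $[-2,2]$, the extreme eigenvalues converge to $\pm2$. \qed

\begin{example}
Aperiodicity cannot be dropped from Theorem \ref{markov}. Let $J=\{0,1\}$. Repeat each term of a sequence of independent fair signs twice, and shift the result by an independent uniform element of $\{0,1\}$. The resulting process $\xi$ is a function of a stationary irreducible Markov chain of period two. It is centered and ergodic, and its correlations vanish at all distances larger than one.

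Suppose that $\xi_{2i}=\xi_{2i+1}$ for all $i$; the other case is analogous. For even $p$ and odd $r$, the polynomial $z(p,r)$ is $1+x$ times a polynomial in $x^2$, so $a(p,p+r)=1$. Let $\T$ be the symmetric matrix formed by these entries of $\X_n$, asymptotically a quarter of all entries. Rows $p$ and $p+2$ of $\T$ differ in boundedly many places. Rounding both indices within intervals of length $\lceil\sqrt n\,\rceil$, while preserving parity, therefore changes $o(n^2)$ entries and produces a matrix of rank $o(n)$.

By (P), $\mu_n$ has the same limit points as the ESD of $\X_n-\T$. Since $\frac1n\tr(\X_n-\T)^2\to3/4$, every limit point has second moment at most $3/4$, and so differs from $\mu$.
\end{example}

\end{document}
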